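# Limits of stable decompounding on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decompounding is the recovery of the jump density of a compound Poisson process from its distribution at a fixed time. On a compact connected Lie group, inverse invariant jump densities are identifiable for every known value $\tau$ of the mean number of jumps. We determine when their recovery is stable, uniformly over all such densities. On every noncommutative group, it is Lipschitz in $L^r$ if and only if $\tau M_r<\pi$, where $M_r$ is an explicit constant which vanishes only for $r=2$. In total variation, it is Lipschitz for $\tau<\pi$ and Hölder of exact order $1/2$ for $\tau=\pi$. For $\tau>\pi$, the modulus of continuity tends to exactly $1-\pi/\tau$. In this case, even with two known candidate densities, the worst case estimation error tends to $\frac12(1-\pi/\tau)$ as the sample size grows. On commutative groups there is no such threshold.

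## 1 Introduction

This paper is concerned with the following stability problem. Let $G$ be a compact connected Lie group with identity $e$. Let $(X_n)_{n\ge1}$ be *i.i.d.* $G$-valued random variables with density $p$, and let $N$ be an independent Poisson process with known parameter $\lambda$. For a fixed $T>0$, one observes independent copies of
$$
Y(T)=\prod_{n=0}^{N(T)}X_n,\qquad X_0=e .
$$
We write $\tau=\lambda T$ and denote by $\Pi_p$ the distribution of $Y(T)$. The density $p$ is assumed *inverse invariant*, that is, $p(g)=p(g^{-1})$. The question is whether two such densities $p$ and $q$ must be close when $\Pi_p$ and $\Pi_q$ are close.

For real-valued jumps, the estimation of $p$ was studied by Buchmann and Grübel [1] and by van Es *et al.* [2]. Said, Lageman, Le Bihan and Manton [3] extended it to compact Lie groups. They introduced the hypothesis of inverse invariance, which makes the characteristic function of $Y(T)$ Hermitian positive definite. The matrix logarithm is then unambiguous, and Lipschitz in the Euclidean matrix norm. This gives identifiability and consistency in $L^2$ for every $\tau$.

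Later work has obtained rates of convergence over smoothness classes. Kennerland [4] gives $L^2$ rates over Sobolev balls on compact symmetric spaces, where the relevant convolutions commute. Nickl and Söhl [5] give rates in the uniform norm for Hölder densities on the circle. They make no symmetry assumption and require $\tau<\pi$, showing by examples that identifiability can otherwise fail. Inverse invariance excludes all such examples. One might therefore expect the stability found in [3] to extend to other norms, and in particular to total variation, which measures the error on the probabilities of events.

We show that it does not, and we find how far it does extend. Put $M_1=M_\infty=1$ and
$$
M_r=\max_{0\le t\le1}\frac{|t-t^{r-1}|}{1+t^r},\qquad 1<r<\infty .
$$
For every noncommutative $G$, and over the class of all inverse invariant densities, we prove the following.

- Decompounding is Lipschitz in $L^r$ exactly when $\tau M_r<\pi$ (Theorem 1). Thus $L^2$ is the only one of these norms which works for every $\tau$.
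- In total variation, the modulus of continuity is of order $\varepsilon$ for $\tau<\pi$ and of order $\sqrt\varepsilon$ for $\tau=\pi$. For $\tau>\pi$ it tends to $1-\pi/\tau$ (Theorem 2).
- Suppose two densities are bounded by $B$ and are at total variation distance at least $\theta>0$. The worst case number of observations needed to distinguish them is bounded in $B$ if $\theta>1-\pi/\tau$. It lies between two positive powers of $B$ if $\theta<1-\pi/\tau$ (Theorem 3).

The densities in our examples are smooth and strictly positive, but increasingly peaked. The results therefore do not conflict with consistency at a fixed density, or with rates over a fixed Sobolev ball. We are not aware of earlier results on these thresholds for inverse invariant jumps.

Several known ideas enter the proofs. A symmetric measure can have nonreal spectrum on $L^r$ for $r\neq2$. This goes back to Wiener and Pitt [6] for $r=1$; see Zafran [7] and Cohen and Lin [8] for other exponents. Proposition 2 is a finite, quantitative form of this phenomenon. It is obtained from lacunary products and the usual link between the growth of an exponential and the size of a resolvent [9]. Proposition 1 uses the reduction of numerical range estimates to a two-point inequality, as in [10, 11]. The constant $M_r$ is known from the study of the numerical index of $L^r$ [12]. We also use a binomial estimate of Foguel and Weiss [13], and the mixing effect of representations of large dimension, as in Gowers [14].

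Section 2 studies convolution by inverse invariant measures on $L^r$. Section 3 derives stability inequalities for compound Poisson distributions. Section 4 states the three theorems, constructs the examples which show these inequalities to be sharp, and completes the proofs. Section 5 specializes the results to $SO(3)$ and multiple scattering.

## 2 Convolution operators on compact Lie groups

Let $\mu$ be the normalized Haar measure of $G$ and $\|\cdot\|_r$ the norm of $L^r=L^r(G,\mathbb C)$. A function is identified with the measure of which it is the density. For a measure, $\|\cdot\|_1$ is the total variation norm. For probability measures we write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Products, powers and exponentials of measures and of functions on a group are taken in the sense of convolution**, except under an integral, sum or expectation. For measures $a,b$ we have $\|afb\|_r\le\|a\|_1\|f\|_r\|b\|_1$. The image of $a$ under inversion is noted $a^\vee$, so that $(ab)^\vee=b^\vee a^\vee$. The set of inverse invariant probability densities is noted $\mathcal S$.

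For $\delta\in\mathrm{Irr}(G)$, let $U^\delta$ be a unitary irreducible representation in the class $\delta$, of dimension $d_\delta$. We put
$$
\hat f(\delta)=\int f(g)U^\delta(g)\,d\mu(g),\qquad \|f\|_*=\sup_\delta|\hat f(\delta)|_{op}.
$$
The norm $\|\cdot\|_*$ is invariant under translations, inversion and complex conjugation. Plancherel's formula gives
$$
\|fh\|_2,\ \|hf\|_2\le\|h\|_*\|f\|_2,\qquad |\hat f(\delta)|_{op}\le d_\delta^{-1/2}\|f\|_2. \tag{1}
$$

Convolution by a real inverse invariant measure is self-adjoint on $L^2$. The following proposition says what remains of this on $L^r$. Note that $M_2=0$ and that $0<M_r\le1$ for $r\ne2$.

**Proposition 1.** *Let $P,Q$ be finite positive inverse invariant measures and $1\le r\le\infty$. Put $b=M_r(\|P\|_1+\|Q\|_1)$ and $Df=Pf-fQ$. If $|\mathrm{Im}\,z|>b$, then $z-D$ is invertible on $L^r$, and its inverse has norm at most $(|\mathrm{Im}\,z|-b)^{-1}$.*

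*Proof.* For $r=1$ or $\infty$ this follows from $\|D\|\le b$. Let $1<r<\infty$ and $\|f\|_r=1$. Put $f^\#(g)=|f(g)|^{r-2}\overline{f(g)}$, with the value $0$ where $f$ vanishes.

Let $\nu$ be an inverse invariant probability measure. Take independent $X\sim\mu$ and $V\sim\nu$, and put $X'=V^{-1}X$. The pair $(X,X')$ is exchangeable, so
$$
\int(\nu f)(g)f^\#(g)\,d\mu(g)=\tfrac12\,\mathbb E\big[f(X')f^\#(X)+f(X)f^\#(X')\big].
$$
If $|f(X)|=s$ and $|f(X')|=t$, the imaginary part of the bracket has modulus at most $|s^{r-1}t-st^{r-1}|\le M_r(s^r+t^r)$. The imaginary part of the integral thus has modulus at most $M_r$. The same holds for $f\nu$. Pairing $(z-D)f$ with $f^\#$ now gives
$$
\|(z-D)f\|_r\ge|\mathrm{Im}\,z|-b .
$$
Hence the two half planes $|\mathrm{Im}\,z|>b$ contain no approximate eigenvalue of $D$, and so no boundary point of its spectrum. They are connected and unbounded, so they lie in the resolvent set. ∎

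The next proposition shows that $M_r$ cannot be replaced by a smaller constant, already on finite cyclic groups. On discrete groups we use counting measure and write $|\cdot|_r$ for the norm.

**Proposition 2.** *Let $1\le r\le\infty$ and $0<y<M_r$. There exist an integer $L\ge3$ and $c_1>0$ with the following property. For all large $k$ there are an inverse invariant probability measure $\nu$ on $\mathbb Z/L^k\mathbb Z$, a function $u$ on this group and $z\in\mathbb C$ such that*
$$
|u|_r=1,\qquad \mathrm{Im}\,z=y,\qquad|\mathrm{Re}\,z|\le2,\qquad|\nu u-zu|_r\le\gamma_k:=e^{-c_1k}.
$$

*Proof.* Let $\sigma$ be the measure on $\mathbb Z$ with mass $1/2$ at $\pm1$, and fix $y<y_1<M_r$. We first find $s>0$ and a finitely supported $f$ on $\mathbb Z$ with
$$
|f|_r=1,\qquad|e^{-is\sigma}f|_r>e^{sy_1}. \tag{2}
$$
For $r=1$, take the unit mass at $0$. For $r=\infty$, take $f(0)=1$, $f(\pm1)=i$ and $f=0$ elsewhere. In both cases $|e^{-is\sigma}f|_r\ge1+s-O(s^2)$, which gives (2) for small $s$.

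For $1<r<\infty$ and $|f|_r=1$, the derivative of $|e^{-is\sigma}f|_r$ at $s=0$ is $\mathrm{Im}\sum_n(\sigma f)(n)f^\#(n)$. Let $t$ attain the maximum defining $M_r$. Consider the sequence equal to $1$ at even integers and to $\pm it$ at odd integers. Two consecutive sites contribute $\pm i(t-t^{r-1})$ to the above sum, and $1+t^r$ to the $r$th power of the norm. Choose the sign which makes the first contribution have positive imaginary part, restrict the sequence to a long interval, and normalize. The derivative then exceeds $y_1$, and (2) follows.

Put $v=e^{-is\sigma}f$, which is summable. Choose an odd $L\ge3$ so large that $I=\{n:|n|<L/2\}$ contains the support of $f$ and
$$
|v_{|I}|_r-|v_{|I^c}|_1\ge e^{sy_1}.
$$
For $0\le j<k$, let $f_j,v_j,\sigma_j$ be the images of the measures $f,v,\sigma$ under $n\mapsto L^jn \bmod L^k$. Suppose $\varphi$ is supported by the subgroup generated by $L^{j+1}$. Its translates by $L^jn$, for $n\in I$, have disjoint supports. Therefore
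$$
|f_j\varphi|_r=|\varphi|_r,\qquad|v_j\varphi|_r\ge e^{sy_1}|\varphi|_r .
$$
Descending induction on $j$ gives $|f_0\cdots f_{k-1}|_r=1$ and $|v_0\cdots v_{k-1}|_r\ge e^{ksy_1}$.

Put $\nu=k^{-1}\sum_j\sigma_j$. Then $e^{-iks\nu}f_0\cdots f_{k-1}=v_0\cdots v_{k-1}$, so convolution by $e^{-iks\nu}$ has norm at least $e^{ksy_1}$ on $\ell^r$. The eigenvalues of convolution by $\nu$ lie in $[-1,1]$. Cauchy's formula on the boundary of the rectangle $|\mathrm{Re}\,z|\le2$, $|\mathrm{Im}\,z|\le y$ gives
$$
e^{ksy_1}\le2e^{ksy}\max_z\|(z-\nu)^{-1}\|_{\ell^r\to\ell^r}.
$$
On the vertical sides the resolvent has norm at most $1$. Put $c_1=s(y_1-y)/2$. For large $k$, the resolvent has norm at least $e^{c_1k}$ at some point $z$ of a horizontal side. By complex conjugation, we can take it on the upper side. This provides $u$. ∎

## 3 Compound Poisson distributions

Conditioning on $N(T)$ gives $\Pi_p=e^{-\tau}\exp(\tau p)$. The atom at $e$ does not depend on $p$, so $\Pi_p-\Pi_q$ is a function.

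Let $P,Q$ be positive measures of mass at most $\tau$. Put $Df=Pf-fQ$ and $E(z)=(e^z-1)/z$, and define
$$
J_{P,Q}f=\int_0^1e^{sP}fe^{(1-s)Q}\,ds=\big(E(D)f\big)e^Q. \tag{3}
$$
Differentiating $e^{sP}e^{(1-s)Q}$ in $s$, we obtain, when $P-Q\in L^r$,
$$
e^P-e^Q=J_{P,Q}(P-Q),\qquad\|e^P-e^Q\|_r\le e^\tau\|P-Q\|_r. \tag{4}
$$
The zeros of $E$ nearest to the real axis are $\pm2\pi i$. Proposition 1 therefore has the following consequence.

**Proposition 3.** *Let $P,Q$ be positive inverse invariant measures of mass at most $\tau$. Suppose $M_r(\|P\|_1+\|Q\|_1)\le2\pi-\kappa$, where $\kappa>0$. Then $J_{P,Q}$ is invertible on $L^r$, and the norm of its inverse is bounded in terms of $\tau$ and $\kappa$ only.*

*Proof.* Consider the rectangle $|\mathrm{Re}\,z|\le2\tau+1$, $|\mathrm{Im}\,z|\le2\pi-\kappa/2$. By Proposition 1 and $\|D\|\le2\tau$, the spectrum of $D$ lies in its interior, and the resolvent has norm at most $\max(1,2/\kappa)$ on its boundary. The function $1/E$ is holomorphic near the rectangle. Cauchy's formula thus defines and bounds $E(D)^{-1}$. We conclude by (3), since $\|e^{-Q}\|_1\le e^\tau$. ∎

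For $r=2$ this applies whatever the masses. The next proposition transfers part of this fact to all other exponents. It shows that only the mass of the *common part* of $P$ and $Q$ needs to be less than $\pi$.

**Proposition 4.** *Let $1\le r\le\infty$, and let $P,Q\in L^r$ be nonnegative inverse invariant functions of mass at most $\tau$. Suppose $\int\min(P,Q)\,d\mu\le\pi-\kappa$, where $\kappa>0$. Then*
$$
\|P-Q\|_r\le C\|e^P-e^Q\|_r ,
$$
*where $C$ depends only on $\tau$ and $\kappa$.*

*Proof.* All constants below depend only on $\tau$ and $\kappa$. Put
$$
a=\min(P,Q),\qquad h=P-Q,\qquad\Delta=e^P-e^Q,\qquad\varepsilon=\|\Delta\|_r .
$$
Thus $P=a+h^+$ and $Q=a+h^-$. If $\|h\|_1\le\kappa$, then $\|P\|_1+\|Q\|_1\le2\pi-\kappa$ and Proposition 3 applies. Assume $\|h\|_1>\kappa$.

For $t>0$, let $h_t$ have the sign of $h$ and modulus $(|h|-t)^+$. Choose $t$ so that $\|h_t\|_1=\kappa$. Put $P_t=a+h_t^+$, $Q_t=a+h_t^-$ and $J=J_{P_t,Q_t}$. The masses of $P_t$ and $Q_t$ sum to at most $2\pi-\kappa$. By Proposition 3, $J^{-1}$ is bounded on $L^1$, $L^r$ and $L^\infty$. By (4),
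$$
Jh_t=\Delta+(e^{P_t}-e^P)-(e^{Q_t}-e^Q).
$$
Each of the last two terms has $L^\infty$ norm at most $te^\tau$ and $L^1$ norm at most $\tau e^\tau$. Also $\|h-h_t\|_\infty\le t$ and $\|h-h_t\|_1\le2\tau$. With $f_1=J^{-1}\Delta$, we can therefore write, for some constant $K\ge1$,
$$
h=f_1+f_2,\qquad\|f_1\|_r\le K\varepsilon,\qquad\|f_2\|_\infty\le Kt,\qquad\|f_2\|_1\le K .
$$
In particular $\|h\|_r\le K\varepsilon+Kt^{1-1/r}$. It remains to prove
$$
t^{1-1/r}\le C\varepsilon. \tag{5}
$$

Let $s=Kt$. We have $|h_s|\le|f_1|$, so $\|h_s\|_r\le K\varepsilon$. Moreover $h_s$ vanishes outside $\{|h|>t\}$, a set of measure at most $2\tau/t$. Hölder's inequality gives $t^{1-1/r}\|h_s\|_1\le C\varepsilon$. This proves (5) if $\|h_s\|_1\ge\kappa/2$.

Suppose $\|h_s\|_1<\kappa/2$. Put
$$
P'=P-h_s^+,\qquad Q'=Q-h_s^-,\qquad h'=P'-Q',\qquad\Delta'=e^{P'}-e^{Q'} .
$$
Then $|h'|=\min(|h|,s)$. On $\{|h|>t\}$ we have both $|h'|\ge t$ and $|h'|\ge|h_t|-|h_s|$. Hence $\|h'\|_2^2\ge t\kappa/2$. Let $r'$ be the conjugate exponent of $r$. By (4),
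$$
\|\Delta'\|_r\le\varepsilon+2e^\tau\|h_s\|_r\le C\varepsilon,\qquad\|\Delta'\|_{r'}\le e^\tau\|h'\|_{r'}\le Ct^{1/r}.
$$
We now apply Proposition 3 to $P',Q'$ on $L^2$. This gives
$$
t\kappa/2\le\|h'\|_2^2\le C\|\Delta'\|_2^2\le C\|\Delta'\|_r\|\Delta'\|_{r'}\le C\varepsilon t^{1/r},
$$
which is (5). ∎

When convolutions commute, the common part can be factored out. No restriction on $\tau$ is then needed.

**Proposition 5.** *Let $p,q\in\mathcal S\cap L^r$, and suppose $\min(p,q)$ commutes with $p$ and $q$. Then $\|p-q\|_r\le C\|\Pi_p-\Pi_q\|_r$, where $C$ depends only on $\tau$. This holds in particular if $G$ is commutative, or if $p$ and $q$ are conjugate invariant.*

*Proof.* Put $a=\tau\min(p,q)$ and $h=\tau(p-q)$. Then $e^{h^+}-e^{h^-}=e^{-a}(e^{\tau p}-e^{\tau q})$. Apply Proposition 4 to $h^+$ and $h^-$, with $\kappa=\pi$. ∎

The last proposition of this section treats the critical value $\tau=\pi$, where Proposition 3 gives no bound on $L^1$.

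**Proposition 6.** *If $\tau=\pi$, there is a constant $C$ such that $\|p-q\|_1^2\le C\|\Pi_p-\Pi_q\|_1$ for all $p,q\in\mathcal S$.*

*Proof.* All norms and error terms are in $L^1$. Put $h=p-q$, and assume $\eta=\|h\|>0$. The common part of $\pi p$ and $\pi q$ has mass $\pi-\pi\eta/2$. By Proposition 4, it is enough to consider small $\eta$.

Let $Df=pf-fq$, so that $\|D\|\le2$. The function $(z^2+4)/E(\pi z)$ is holomorphic for $|z|<4$. By (3) and (4),
$$
\|D^2h+4h\|\le C\|\Pi_p-\Pi_q\| .
$$
Put $W=-D^2/4$. It is enough to show that $\|Wh-h\|>\eta^2/8$ for small $\eta$. Suppose on the contrary that $\|Wh-h\|\le\eta^2/8$ along a sequence of pairs with $\eta\to0$.

We have $W=(A_1+2A_2+A_3)/4$, where
$$
A_1f=-p^2f,\qquad A_2f=pfq,\qquad A_3f=-fq^2
$$
are commuting contractions. The triangle inequality gives
$$
\|p^2h\|\ge\eta-\eta^2/2. \tag{6}
$$

We claim that $A_ih=h+o(\eta)$ for each $i$. Write $W=\frac14A_i+\frac34A'$, where $A'$ is a contraction commuting with $A_i$. Let $b_n(j)$ be the binomial probabilities with parameters $n$ and $1/4$. Expanding $W^n$ and using unimodality, as in [13], we get
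$$
\|(A_i-W)W^n\|\le\tfrac34\sum_j|b_n(j-1)-b_n(j)|\le Cn^{-1/2}.
$$
Since $\|W^nh-h\|\le n\eta^2/8$, it follows that $\|(A_i-W)h\|\le Cn^{-1/2}\eta+n\eta^2/4$ for every $n$. This proves the claim.

Put $a=\min(p,q)$ and $b=|h|$. Since $\|p-a\|=\|q-a\|=\eta/2$, the claim gives
$$
a^2h=-h+o(\eta),\qquad ha^2=-h+o(\eta),\qquad aha=h+o(\eta).
$$
Multiplying the third relation on the left by $a$, we find $ah+ha=o(\eta)$.

Next, $ba^2\ge|ha^2|$ pointwise. The left side has mass at most $\eta$, and the right side is $b+o(\eta)$. Hence $ba^2=b+o(\eta)$. For $j=0,1$ we deduce
$$
ba^jh=ba^{j+2}h+o(\eta^2)=-ba^jh+o(\eta^2).
$$
Thus $bh$ and $bah$ are $o(\eta^2)$. Finally, $p=a+h^+$ with $h^+=(b+h)/2$, so
$$
p^2h=a^2h+\tfrac12\big(abh+bah+(ah+ha)h\big)+(h^+)^2h=a^2h+o(\eta^2).
$$
Therefore $\|p^2h\|\le(1-\eta/2)^2\eta+o(\eta^2)=\eta-\eta^2+o(\eta^2)$. This contradicts (6). ∎

## 4 Decompounding

In this section $G$ is **noncommutative**. We show that the inequalities of Section 3 are sharp.

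### 4.1 Stability thresholds and sample sizes

The first theorem gives the threshold in each $L^r$ norm.

**Theorem 1.** *Let $G$ be noncommutative and $1\le r\le\infty$. There is a constant $C$ such that*
$$
\|p-q\|_r\le C\|\Pi_p-\Pi_q\|_r\qquad\text{for all }p,q\in\mathcal S\cap L^r
$$
*if and only if $\tau M_r<\pi$. If $r>1$ and $\tau M_r\ge\pi$, then for every $\varepsilon>0$ there are smooth, strictly positive $p,q\in\mathcal S$ with $\|p-q\|_r\ge1/\varepsilon$ and $\|\Pi_p-\Pi_q\|_r\le\varepsilon$.*

For total variation, we consider the modulus of continuity
$$
\omega_\tau(\varepsilon)=\sup\{\mathrm{TV}(p,q):\ p,q\in\mathcal S,\ \mathrm{TV}(\Pi_p,\Pi_q)\le\varepsilon\}.
$$
The sign $\asymp$ means that the ratio stays between two positive constants.

**Theorem 2.** *Let $G$ be noncommutative. As $\varepsilon\downarrow0$, the following hold.*

1. *If $\tau<\pi$, then $\omega_\tau(\varepsilon)\asymp\varepsilon$.*
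2. *If $\tau=\pi$, then $\omega_\tau(\varepsilon)\asymp\sqrt\varepsilon$.*
3. *If $\tau>\pi$, then $\omega_\tau(\varepsilon)\to1-\pi/\tau$.*

Suppose now that $n$ independent observations of $Y(T)$ are given, and that the jump density is one of two known candidates. The worst case estimation error is
$$
\mathcal R_n=\sup_{p_0,p_1\in\mathcal S}\ \inf_{\hat p}\ \max_{j=0,1}\ \mathbb E_{p_j}\mathrm{TV}(\hat p,p_j),
$$
where the estimator $\hat p$ may depend on the two candidates.

For $0<\theta<1$, consider also the pairs $p_0,p_1\in\mathcal S$ with $p_0,p_1\le B$ and $\mathrm{TV}(p_0,p_1)\ge\theta$. Let $n(\theta,B)$ be the least $n$ for which each such pair admits a test with both error probabilities at most $1/3$.

**Theorem 3.** *Let $G$ be noncommutative.*

1. *For every $n$ we have $\mathcal R_n\ge\frac12(1-\pi/\tau)^+$, and $\mathcal R_n$ converges to this value.*
2. *If $\theta>1-\pi/\tau$, then $n(\theta,B)$ is bounded in $B$.*
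3. *If $\theta<1-\pi/\tau$, there are $\beta,C>0$ such that $B^\beta\le n(\theta,B)\le CB$ for all large $B$.*

The lower bounds of Theorem 3 remain valid when the observations are multiplied by independent noise, as in [3], since this can only decrease total variation distances.

### 4.2 Almost invisible perturbations

For the construction of examples, we may assume that $G$ has trivial centre. Indeed, the quotient of $G$ by its centre is a nontrivial compact connected Lie group with trivial centre. Lifting functions from this quotient preserves norms, convolution, smoothness, positivity and inverse invariance. It also preserves $\Pi_p-\Pi_q=e^{-\tau}\sum_{n\ge1}\tau^n(p^n-q^n)/n!$.

Let $m=\dim G$ and fix a biinvariant Riemannian metric. The Lipschitz constant of $f$ is noted $\mathrm{Lip}(f)$. Unless otherwise stated, constants now depend only on $G$ and $\tau$.

Fix a circle subgroup $S$ of $G$. There is $x\in G$ such that $(s,s')\mapsto sxs'$ is injective on $S\times S$. To see this, note that the pairs with $sxs'=x$ form a closed subgroup of $S\times S$. If it is nontrivial, it contains a pair of finite order with $s\ne e$. There are countably many pairs of finite order. For each one with $s\neq e$, the set $\{x:sxs'=x\}$ is empty or a coset of the centralizer of $s$. This centralizer is a proper closed subgroup, so it has measure zero. Almost every $x$ is thus suitable.

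For such an $x$, the orbit map $(s,s')\mapsto sxs'$ is a smooth embedding of a compact manifold, hence bi-Lipschitz. Identify $\mathbb Z/L^k\mathbb Z$ with the subgroup $\Gamma_k$ of $S$ of order $L^k$. Let $V_k$ be the ball with centre $x$ and radius $c_0L^{-k}$. If $c_0>0$ is small enough, independently of $L$ and $k$, the sets $sV_ks'$ for $s,s'\in\Gamma_k$ are pairwise disjoint. Regard functions on $\Gamma_k$ as atomic measures on $G$. For $v,v'$ on $\Gamma_k$ and $w$ supported in $V_k$, we then have
$$
\|vwv'\|_r=|v|_r\,\|w\|_r\,|v'|_r. \tag{7}
$$

Identity (7) has no counterpart on a commutative group. It allows left and right convolution by the same measure to have different approximate eigenvalues on the same function.

**Proposition 7.** *Let $r,y,\nu,u,\gamma_k$ be as in Proposition 2, with $\gamma_k\le y/2$. Let $w$ be a real Lipschitz function of mean zero, supported in $V_k$. There is a real, inverse invariant Lipschitz function $h$ of mean zero with the following properties.*

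1. *$\|h\|_r\ge(y/8)\|w\|_r$.*
2. *Each of $\|h\|_s$ $(1\le s\le\infty)$, $\|h\|_*$ and $\mathrm{Lip}(h)$ is at most $2|u|_1^2$ times the same quantity for $w$.*
3. *If $a=\alpha\nu$ with $0\le\alpha\le\tau$, then $\|J_{a,a}h\|_r\le Cy^{-1}(\gamma_k+|\alpha y-\pi|)\|h\|_r$.*

*Proof.* Put $F=uw\bar u$. By (7), we have $\|F\|_r=\|w\|_r$ and
$$
\|\nu F-zF\|_r\le\gamma_k\|w\|_r,\qquad\|F\nu-\bar zF\|_r\le\gamma_k\|w\|_r. \tag{8}
$$
Let $H=F+F^\vee$. Then
$$
\nu H-\bar zH=2iyF+(\nu F-zF)+(F\nu-\bar zF)^\vee .
$$
The right side has norm at least $y\|w\|_r$. The left side has norm at most $4\|H\|_r$. Take for $h$ whichever of $\mathrm{Re}\,H$ and $\mathrm{Im}\,H$ has the larger norm. This gives 1. Property 2 holds because these seminorms are invariant under translations, inversion and complex conjugation.

Let $Df=\nu f-f\nu$. By (8), $\|DF-2iyF\|_r\le2\gamma_k\|w\|_r$. Since $\|D\|\le2$ and $y\le1$, we get $\|D^nF-(2iy)^nF\|_r\le n2^n\gamma_k\|w\|_r$. Summing the power series of $E$,
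$$
\|E(\alpha D)F-E(2i\alpha y)F\|_r\le C\gamma_k\|w\|_r .
$$
Also $|E(2i\alpha y)|\le|\alpha y-\pi|$, because $E(2i\pi)=0$ and $|E'|\le1/2$ on the imaginary axis. By (3),
$$
\|J_{a,a}F\|_r\le C(\gamma_k+|\alpha y-\pi|)\|w\|_r .
$$
The operator $J_{a,a}$ commutes with inversion and complex conjugation. Hence $\|J_{a,a}h\|_r\le2\|J_{a,a}F\|_r$, and 3 follows from 1. ∎

### 4.3 From perturbations to probability densities

Proposition 7 concerns the derivative of the exponential at the atomic measure $a$. The following proposition passes from this derivative to a pair of smooth densities.

**Proposition 8.** *Let $a$ be a positive inverse invariant measure of mass $\alpha$. Let $h$ be a real, inverse invariant Lipschitz function of mean zero, with $\alpha+\frac12\|h\|_1\le\tau$. Let $0<\zeta\le\zeta_0$, where $\zeta_0$ depends only on $G$. There are smooth, strictly positive $p,q\in\mathcal S$, bounded by $C\zeta^{-m}$, such that for every $r$*
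$$
\|\tau(p-q)-h\|_\infty\le C\zeta\,\mathrm{Lip}(h), \tag{9}
$$
$$
\|\Pi_p-\Pi_q\|_r\le C\big(\|J_{a,a}h\|_r+\|h\|_1\|h\|_r+\zeta\,\mathrm{Lip}(h)\big), \tag{10}
$$
$$
\|\Pi_p-\Pi_q\|_1\le C\big(\|J_{a,a}h\|_1+\|h\|_*\|h\|_2+\zeta\,\mathrm{Lip}(h)\big). \tag{11}
$$

*Proof.* Put $P_0=a+h^+$, $Q_0=a+h^-$ and $b=\tau-\alpha-\frac12\|h\|_1$. The measures $P=P_0+b\mu$ and $Q=Q_0+b\mu$ have mass $\tau$. Convolution by $\mu$ commutes with all measures, and annihilates those of total mass zero. Hence $e^P-e^Q=e^{P_0}-e^{Q_0}$. By (4),
$$
e^P-e^Q-J_{a,a}h=\int_0^1\Big[(e^{sP_0}-e^{sa})\,h\,e^{(1-s)Q_0}+e^{sa}\,h\,(e^{(1-s)Q_0}-e^{(1-s)a})\Big]ds ,
$$
where the products are convolutions, as in (3). Again by (4), the two differences in the integrand have $L^1$ norm at most $e^\tau\|h\|_1$ and $L^2$ norm at most $e^\tau\|h\|_2$. The integral therefore has $L^r$ norm at most $C\|h\|_1\|h\|_r$. By (1), its $L^2$ norm, and so its $L^1$ norm, is at most $C\|h\|_*\|h\|_2$.

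Let $\rho_0$ be a smooth probability density which depends only on the distance to $e$, is supported within distance $\zeta$ of $e$, and is bounded by $C\zeta^{-m}$. Put $\rho=(1-\zeta)\rho_0+\zeta$. This density is strictly positive and inverse invariant. It is conjugate invariant, so it commutes with all measures. Moreover $\|\rho h-h\|_\infty\le C\zeta\,\mathrm{Lip}(h)$.

Take $p=P\rho/\tau$ and $q=Q\rho/\tau$. These densities are smooth, strictly positive, inverse invariant and bounded by $C\zeta^{-m}$, and (9) holds. Expanding in convolution powers,
$$
e^{\tau p}-e^{\tau q}=\sum_{n\ge1}\frac1{n!}\sum_{j=0}^{n-1}P^j(\rho^nh)Q^{n-1-j}.
$$
The same series with $h$ in place of $\rho^nh$ is $e^P-e^Q$. Since $\|\rho^nh-h\|_\infty\le Cn\zeta\,\mathrm{Lip}(h)$, the two sums differ by at most $C\zeta\,\mathrm{Lip}(h)$ in $L^\infty$. This proves (10) and (11). ∎

Inequality (10) is useful when $h$ has small mass. To reach the distance $1-\pi/\tau$, we need $h$ to carry all the mass not used by $a$. We will then use (11), with the following oscillating functions.

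**Proposition 9.** *For all sufficiently small $R>0$ and all $0<\gamma\le1$, there is a real function $w$ of mean zero, supported in the ball with centre $x$ and radius $R$, such that*
$$
\|w\|_1=1,\qquad\|w\|_*\|w\|_2\le\gamma,\qquad\mathrm{Lip}(w)\le C\gamma^{-2}R^{-3m}.
$$

*Proof.* The Lie algebra of $G$ contains a copy of $\mathfrak{su}(2)$. Let $X$ correspond to $\mathrm{diag}(i,-i)$. In a representation of dimension $d$, the eigenvalues of $X$ have modulus less than $d$. Thus, for $\ell>0$,
$$
|I-U^\delta(\exp(-\ell X))|_{op}\le\min(2,\ell d_\delta)\le\sqrt{2\ell d_\delta}. \tag{12}
$$

Choose coordinates $(x_1,\dots,x_m)$ centred at $x$ in which the left invariant vector field $X$ is $\partial/\partial x_1$. Let $R'$ be a fixed small multiple of $R$, so that $[-2R',2R']^m$ lies in the given ball. Let $\ell=R'/n$ for an integer $n\ge2$. On $[0,R']^m$, define $f$ as the pointwise product
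$$
f=\sin(\pi x_1/\ell)\prod_{j=2}^m\sin(\pi x_j/R'),
$$
and put $f=0$ elsewhere. Let $w_0(g)=f(g)-f(g\exp(\ell X))$.

The function $w_0$ has mean zero, is supported in the ball, and equals $2f$ for $0\le x_1\le R'-\ell$. Consequently
$$
\|w_0\|_1\ge cR^m,\qquad\|w_0\|_2\le2\|f\|_2\le CR^{m/2},\qquad\mathrm{Lip}(w_0)\le C/\ell .
$$
We have $\hat w_0(\delta)=\hat f(\delta)\big(I-U^\delta(\exp(-\ell X))\big)$. By (1) and (12), $\|w_0\|_*\le\sqrt{2\ell}\,\|f\|_2$.

For $w=w_0/\|w_0\|_1$ we obtain $\|w\|_*\|w\|_2\le C\sqrt\ell\,R^{-m}$ and $\mathrm{Lip}(w)\le C\ell^{-1}R^{-m}$. It is enough to choose $n$ so that $c'\gamma^2R^{2m}\le\ell\le2c'\gamma^2R^{2m}$, for a small constant $c'$. ∎

Combining the three preceding propositions gives the main example.

**Proposition 10.** *Let $\tau>\pi$ and $0<\theta<1-\pi/\tau$. There is $\beta>0$ such that, for all large $B$, there are smooth, strictly positive $p,q\in\mathcal S$ with*
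$$
p,q\le B,\qquad\mathrm{TV}(p,q)\ge\theta,\qquad\mathrm{TV}(\Pi_p,\Pi_q)\le B^{-\beta}.
$$

*Proof.* Constants may here also depend on $\theta$. Choose $0<y<1$ so that $\alpha=\pi/y$ satisfies $1-\alpha/\tau>\theta$. Apply Proposition 2 with $r=1$, so that $|u|_1=1$, and put $a=\alpha\nu$. Take $w$ from Proposition 9, with $R=c_0L^{-k}$ and $\gamma=\gamma_k$.

Proposition 7 gives $h$ with $y/8\le\|h\|_1\le2$. Multiplying by a bounded factor, we arrange that $\|h\|_1=2(\tau-\alpha)$. Since $\alpha y=\pi$, we have
$$
\|J_{a,a}h\|_1\le C\gamma_k,\qquad\|h\|_*\|h\|_2\le C\gamma_k,\qquad\mathrm{Lip}(h)\le C\gamma_k^{-2}L^{3mk}.
$$
Apply Proposition 8 with $\zeta=\gamma_k^3L^{-3mk}$. By (9) and (11),
$$
\mathrm{TV}(p,q)\ge1-\alpha/\tau-Ce^{-c_1k},\qquad\mathrm{TV}(\Pi_p,\Pi_q)\le Ce^{-c_1k}.
$$
Moreover $p,q\le e^{c_2k}$ for some constant $c_2$. Take for $k$ the integer part of $(\log B)/c_2$, and any $0<\beta<c_1/c_2$. ∎

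### 4.4 Proofs of the theorems

*Proof of Theorem 1.* If $\tau M_r<\pi$, apply (4) and Proposition 3 to $P=\tau p$ and $Q=\tau q$.

Suppose $\tau M_r\ge\pi$, and let $\xi>0$. We can choose $M_r/2<y<M_r$ and $0<\alpha<\tau$ with $|\alpha y-\pi|\le\xi$. Fix a large $k$ with $\gamma_k\le\min(\xi,y/2)$. Take $h\ne0$ from Proposition 7, scaled so that
$$
\|h\|_1\le\min(\xi,\tau-\alpha). \tag{13}
$$
Apply Proposition 8 with $a=\alpha\nu$ and $\zeta$ small enough. By (9) and (10),
$$
\|p-q\|_r\ge\frac{\|h\|_r}{2\tau},\qquad\|\Pi_p-\Pi_q\|_r\le C\xi\|h\|_r, \tag{14}
$$
where $C$ depends only on $G$, $\tau$ and $r$. As $\xi$ is arbitrary, no Lipschitz inequality holds.

Let $r>1$. With $k$ fixed, we can make $\|w\|_1/\|w\|_r$ arbitrarily small by taking $w$ with small support. By 1 and 2 of Proposition 7, the same is true of $\|h\|_1/\|h\|_r$. We can therefore satisfy (13) with $\|h\|_r=2\tau/\varepsilon$. Choosing $\xi=\varepsilon^2/(2C\tau)$ at the outset gives the last assertion. ∎

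*Proof of Theorem 2.*

1. The upper bound is Theorem 1 for $r=1$. By (4), $\mathrm{TV}(\Pi_p,\Pi_q)\le\tau\,\mathrm{TV}(p,q)$. Since $\mathrm{TV}(p,q)$ takes all small values on the convex set $\mathcal S$, the lower bound follows.

2. The upper bound is Proposition 6. For the lower bound, let $\eta>0$ be small. Apply Proposition 7 with $r=1$, $y=1-\eta$, $\alpha=\pi-\eta$ and $\gamma_k\le\eta$. Scale $h$ so that $\|h\|_1=\eta$. For small $\zeta$, inequalities (9) and (10) give $\|p-q\|_1\ge\eta/(2\pi)$ and $\|\Pi_p-\Pi_q\|_1\le C\eta^2$, with $C$ independent of $\eta$.

3. Proposition 10 gives $\omega_\tau(\varepsilon)\ge1-\pi/\tau$ for every $\varepsilon>0$. Conversely, the common part of $\tau p$ and $\tau q$ has mass $\tau(1-\mathrm{TV}(p,q))$. For any $\tau>0$ and $\theta>(1-\pi/\tau)^+$, Proposition 4 therefore gives $c(\tau,\theta)>0$ such that
$$
\mathrm{TV}(p,q)\ge\theta\quad\Longrightarrow\quad\mathrm{TV}(\Pi_p,\Pi_q)\ge c(\tau,\theta). \tag{15}
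$$
Thus $\omega_\tau(\varepsilon)\le\theta$ for small $\varepsilon$. ∎

*Proof of Theorem 3.* We use the standard two-point arguments, see [15]. Put $v=\mathrm{TV}(\Pi_{p_0},\Pi_{p_1})$. The two distributions of the sample are at distance at most $nv$. In the other direction, there is an event whose probabilities under $\Pi_{p_0}$ and $\Pi_{p_1}$ differ by $v$. By Hoeffding's inequality, its empirical frequency gives a test with both error probabilities at most $e^{-nv^2/2}$.

1. For any estimator, the triangle inequality gives
$$
\mathbb E_{p_0}\mathrm{TV}(\hat p,p_0)+\mathbb E_{p_1}\mathrm{TV}(\hat p,p_1)\ge(1-nv)\,\mathrm{TV}(p_0,p_1).
$$
The lower bound follows from Proposition 10, by letting $B\to\infty$ and then $\theta\uparrow1-\pi/\tau$. For the upper bound, fix $\varepsilon>0$. Use $\hat p=(p_0+p_1)/2$ if $v\le\varepsilon$, and the above test otherwise. This shows that $\mathcal R_n\le\max(\omega_\tau(\varepsilon)/2,\ e^{-n\varepsilon^2/2})$. Let $n\to\infty$ and then $\varepsilon\downarrow0$, using Theorem 2.

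2. This follows from (15) and the above test.

3. For the pair of Proposition 10, the two error probabilities of any test sum to at least $1-nB^{-\beta}$. Hence $n(\theta,B)\ge B^\beta/3$, which gives the lower bound after decreasing $\beta$.

   For the upper bound, let $f_0,f_1$ be the densities of the absolutely continuous parts of $\Pi_{p_0},\Pi_{p_1}$. They are bounded by $B$. By Theorem 1 for $r=2$,
$$
\int(\sqrt{f_0}-\sqrt{f_1})^2\,d\mu\ge\frac{\|f_0-f_1\|_2^2}{4B}\ge\frac{c\|p_0-p_1\|_2^2}{B}\ge\frac{c\theta^2}{B}.
$$
The error probabilities of the likelihood ratio test are at most the $n$th power of the Hellinger affinity, hence at most $\exp(-cn\theta^2/(2B))$. ∎

## 5 Decompounding on $SO(3)$ and multiple scattering

In [3], each $X_n$ is the rotation which one scattering event applies to the direction of a wave. The parameter $\tau$ is the thickness of the scattering layer divided by the mean free path.

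Under statistical isotropy, the density $p$ is zonal: it depends only on the middle Euler angle. Each Fourier coefficient of a zonal function has at most one nonzero entry, in a fixed diagonal position [3]. Zonal functions therefore commute, and zonal densities are inverse invariant. The minimum of two zonal functions is zonal, so Proposition 5 applies. For zonal densities, decompounding is Lipschitz in every $L^r$ and for every thickness.

The situation changes if isotropy is dropped and only inverse invariance is kept. Theorem 1 then gives the critical thickness $\pi/M_r$. Substituting $t^{r-1}$ for $t$ shows that conjugate exponents have the same constant $M_r$. With $v=1/t-t$, we find $M_4=\max v/(v^2+2)$ and $M_6=\max v/(v^2+1)$. This gives the following values.

| Exponent $r$ | $1$ or $\infty$ | $6/5$ or $6$ | $4/3$ or $4$ | $2$ |
|---|---|---|---|---|
| Critical thickness | $\pi$ | $2\pi$ | $2\sqrt2\,\pi$ | $\infty$ |

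The examples of Proposition 10 have a simple description on $SO(3)$. Take for $S$ the rotations about the vertical axis, and for $x$ a quarter turn about a horizontal axis. Before smoothing, the two jump distributions share a component of probability slightly greater than $\pi/\tau$. It is a vertical rotation by the angle $\pm2\pi L^{-j}$, with a uniform sign and $j$ uniform on $\{1,\dots,k\}$. The remaining components are mutually singular. They consist of rotations which tilt the vertical axis by nearly a right angle.

For instance, when $\tau=10\pi$, two inverse invariant jump distributions can differ by $0.89$ in total variation while their compound distributions are arbitrarily close. If they differ by $0.91$, a fixed number of observations distinguishes them, whatever the pair.

## 6 Conclusion

Inverse invariance makes the jump density identifiable on a compact connected Lie group, and makes decompounding Lipschitz in $L^2$, for every mean number of jumps $\tau$. On commutative groups the same stability holds in every $L^r$. On noncommutative groups it holds exactly when $\tau M_r<\pi$. The obstruction is that left and right convolution by the same inverse invariant measure can have approximate eigenvalues which differ by $2\pi i$.

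In total variation we obtained the exact Hölder exponent at the threshold and the exact loss, $1-\pi/\tau$, beyond it. For $\tau>\pi$, no method has a total variation error tending to zero uniformly over inverse invariant densities, even with two known candidates. Some further restriction is necessary, such as a bound $B$ on the densities. Below the distance $1-\pi/\tau$, the sample size needed for testing then lies between $B^\beta$ and $CB$. We have not determined the optimal exponent.

## References

[1] B. Buchmann and R. Grübel, "Decompounding: an estimation problem for Poisson random sums," *Ann. Statist.*, vol. 31, 2003.

[2] B. van Es, S. Gugushvili and P. Spreij, "A kernel type nonparametric density estimator for decompounding," *Bernoulli*, vol. 13, 2007.

[3] S. Said, C. Lageman, N. Le Bihan and J. H. Manton, "Decompounding on compact Lie groups," arXiv:0907.2601.

[4] E. Kennerland, "Decompounding on compact symmetric spaces," arXiv:2604.15980.

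[5] R. Nickl and J. Söhl, "Bernstein–von Mises theorems for statistical inverse problems II: compound Poisson processes," arXiv:1709.07752.

[6] N. Wiener and H. R. Pitt, "On absolutely convergent Fourier–Stieltjes transforms," *Duke Math. J.*, vol. 4, 1938.

[7] M. Zafran, "On the spectra of multipliers," *Pacific J. Math.*, vol. 47, 1973.

[8] G. Cohen and M. Lin, "Doeblin's condition, $\rho$-mixing and spectra of convolution operators on the circle," arXiv:2601.17738.

[9] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[10] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[11] M. Haase, P. C. Kunstmann and H. Vogt, "On the numerical range of generators of symmetric $L_\infty$-contractive semigroups," *Arch. Math.*, vol. 107, 2016.

[12] M. Martín, J. Merí and M. Popov, "On the numerical index of real $L_p(\mu)$-spaces," arXiv:0903.2704.

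[13] S. R. Foguel and B. Weiss, "On convex power series of a conservative Markov operator," *Proc. Amer. Math. Soc.*, vol. 38, 1973.

[14] W. T. Gowers, "Quasirandom groups," *Combin. Probab. Comput.*, vol. 17, 2008.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
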